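# Reward and Discounting without Lotteries: An Ordinal Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The axiomatic case for reward and discounting in reinforcement learning (RL) starts from preferences over lotteries and obtains its numbers from the expected utility theorem. Preference-based RL starts from much less: rankings of sure trajectories in a single environment. We show that such rankings can support the whole theory, even when the environment is finite. Our key axiom says that the preference between two rearrangements of a path does not depend on what follows them. Under a richness condition, this axiom and three standard ones hold if and only if the ranking has a utility satisfying a Bellman relation. That utility is cardinally unique, although no axiom mentions probability. By varying what counts as a rearrangement, the same theorem characterizes fixed, state dependent, state-action dependent and transition dependent discounting, including factors greater than 1. The richness condition holds for almost every discounting agent whose environment branches faster than it discounts. A second representation theorem replaces it with patience and the absence of gaps.

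## 1 Introduction

Why should a goal be expressible by rewards and discounts? Pitis (2019) showed that an agent with dynamically consistent expected utility preferences obeys a Bellman relation with a state-action dependent discount. His agent ranks lotteries over *prospects*, which are pairs of a state and a policy, from behind a veil of ignorance. He observed that it is unclear how such preferences could be expressed empirically, and that his framework therefore does not give preference-based RL the foundation requested by Wirth et al. (2017). What one can ask a person is which of two feasible trajectories from the same state is better. Which conditions on those answers imply that rewards and discounts exist?

We give an answer for finite environments. Section 2 illustrates the difficulty and Section 3 reviews earlier work. Section 4 states four axioms on trajectory rankings and proves that, under a condition called compensation, they are equivalent to a Bellman relation (Theorem 1). It then shows that compensation is typical (Theorem 2), and gives a second route to the representation that does without it (Theorem 3). Section 5 recovers preferences over prospects from the rankings.

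## 2 Motivation

With lotteries, dynamic consistency yields a Bellman relation at once, because two expected utility representations of the same preference differ by an affine map. Without lotteries, it yields only $U(ex)=f_e(U(x))$ for some increasing $f_e$, where $ex$ is transition $e$ followed by trajectory $x$.

The gap is real. Each day, an agent takes nothing (level 0), tea or coffee (both level 1), or a meal (level 2). It compares two streams on the first day that they differ, and prefers the higher level. Between tea and coffee, it prefers the stream with the higher level on the next day. If these also tie, it prefers tea when the next level is 1, and coffee otherwise. This ranking (the "Tea Example") is complete, transitive, continuous and dynamically consistent. But under a Bellman relation, the advantage of tea over coffee would be an affine function of the utility of the continuation. It could not be negative, then positive, then negative.

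Some instrument must therefore replace probability in measuring utility. Economists use a divisible good, which a finite environment lacks. We use the order of events. Suppose rest pays 1, work pays 0, and $\gamma=0.9$. Replacing (work, rest) by (rest, work) is worth about $0.123$ units of continuation utility. Replacing (work, rest, rest, work) by (rest, work, work, rest) is worth about $0.029$. Longer rearrangements produce a dense set of such amounts. Our task is to use them for measurement without knowing beforehand that a utility exists.

## 3 Related work

Epstein (1983), Pitis (2019), Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) derive variable discounting from preferences over lotteries that satisfy the independence axiom. Haskell (2026) obtains general nonlinear recursions over plans with divisible consumption. Koopmans (1960; 1972) and Bleichrodt, Rohde and Wakker (2008) derive fixed discounting without lotteries, but use a connected set of outcomes that can be sequenced freely.

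Less is known for discrete outcomes. Mackenzie (2019) represents qualitative probabilities under an "atom-swarming" condition, which geometric weights on dates satisfy when $\gamma$ is near 1. Ha-Huy (2019) uses such a condition, in Savage's framework, to obtain a representation of Koopmans' type. These are the closest precedents for the one-state, fixed-discount case of Theorem 3. Kettering and Kochov (2021) show that patient, continuous, stationary preferences over discrete streams have utilities with convex range. They also prove uniqueness of utility and discount in the endogenous discounting model. Skalse and Abate (2023) prove cardinal uniqueness for fixed $\gamma\ge 1/2$, and Skalse et al. (2023) study identifiability more broadly. These uniqueness results assume that a representation exists. Our contribution is existence. We know of no earlier ordinal axiomatization of variable discounting with finitely many outcomes, or of either kind of discounting on the feasible trajectories of a general finite environment.

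Several ideas are borrowed. Our Archimedean and compensation conditions are modeled on conjoint measurement (Krantz et al. 1971), though we need no double cancellation axiom. That overlapping separability conditions can force additivity goes back to Gorman (1968). The proof of Theorem 2 adapts standard arguments about sums of powers of a real number (Drobot 1973; Feng 2016), and the counting in Theorem 3 follows the construction of Haar measure. Kozachinskiy (2020) showed that continuous, prefix-monotone payoffs need not be discounted sums, and the Tea Example is in that spirit.

## 4 Theory

### 4.1 Preliminaries

An environment has finite state and action sets $S$ and $A$ and a transition function $T$. A *transition* is a triple $e=(s,a,s')$ with $T(s,a)(s')>0$. We assume that the set $E$ of transitions makes $S$ a strongly connected graph. A *path* is a finite, possibly empty, sequence of consecutive transitions. A *loop* is a path that ends where it starts. Juxtaposition denotes concatenation.

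A *domain* assigns to each state $s$ a nonempty set $X_s$ of trajectories starting at $s$, such that $ex\in X_s$ whenever $e$ leads from $s$ to $s'$ and $x\in X_{s'}$. Examples are all infinite trajectories, all finite segments, and all complete episodes. For episodes, the terminal state and the transitions into it are left out of $S$ and $E$.

Each transition has a *type* in a finite set $\mathcal K$. The type specifies what the discount may depend on:

| Type of $(s,a,s')$ | Model |
|---|---|
| constant | fixed $\gamma$ |
| $s$ | state dependent discount |
| $(s,a)$ | Pitis (2019) |
| $(s,a,s')$ | White (2017) |

Let $\kappa(p)\in\mathbb Z^{\mathcal K}$ count the transitions of each type in path $p$. Two paths are *matched* if they have the same start, end and counts. With a single type, equal counts mean equal length. With the finest types, they mean that the paths are rearrangements of each other.

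A *Bellman utility* is a real function $U$ on the domain satisfying
$$U(ex)=R(e)+\Gamma(e)U(x),$$
where $\Gamma(e)>0$ depends only on the type of $e$. Iterating gives $U(px)=R(p)+\Gamma(p)U(x)$, where $\Gamma(p)$ is the product of the discounts along $p$ and $R(p)$ is its discounted reward. Matched paths have equal $\Gamma$.

If $\Gamma(p)<1$ for every nonempty loop, then $\Gamma$ decays geometrically with path length, since a path decomposes into simple cycles and one simple path. The series
$$U(e_1e_2\cdots)=\sum_{t\ge1}\Gamma(e_1\cdots e_{t-1})R(e_t)$$
is then a continuous Bellman utility on infinite trajectories, with the product topology. We call it a *discounted return*.

### 4.2 Preferences over trajectories

The agent has a relation $\preceq$ on each $X_s$, with strict part $\prec$. Trajectories from different states are never compared. A function $U$ *represents* the rankings if $x\preceq y\iff U(x)\le U(y)$ on each $X_s$.

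**Axiom 1 (Weak order).** *Each $\preceq$ is complete and transitive.*

**Axiom 2 (Dynamic consistency).** *$ex\preceq ey$ if and only if $x\preceq y$.*

**Axiom 3 (Rearrangement independence).** *If $p$ and $q$ are matched, then $px\preceq qx$ if and only if $py\preceq qy$.*

**Axiom 4 (Archimedean property).** *For $x,y,z,z'\in X_s$ with $x\prec y$, there is an $N$ such that no matched loops $q,p_1,\dots,p_N$ at $s$ satisfy*
$$qz\preceq p_1x,\qquad p_iy\preceq p_{i+1}x\quad(i<N),\qquad p_Ny\preceq qz'.$$

Axiom 4 says that arbitrarily many copies of the difference between $x$ and $y$ cannot fit between $z$ and $z'$. Our richness condition says that rearrangements can offset any difference between futures, as accurately as the ranking can detect.

**Assumption (Compensation).** *At some state $s_0$ the agent is not wholly indifferent, and for all $x,y,z\in X_{s_0}$ with $x\prec y$ there are matched loops $p,q$ at $s_0$ with $qx\prec pz\prec qy$.*

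### 4.3 A cardinal scale from rearrangements

In this subsection we assume Axioms 1–4 and compensation, and that the domain is countable. We identify indifferent trajectories, as Axiom 2 permits.

Each use of compensation requires a new prefix $q$. We first construct one infinite past that contains all the prefixes we will need. Given loops $q_1,q_2,\dots$ at $s_0$, put $Q_n^N=q_N\cdots q_{n+1}$. Order the pairs $(n,x)$, where $n\ge0$ and $x\in X_{s_0}$, by
$$(n,x)\le(n',x')\iff Q_n^Nx\preceq Q_{n'}^Nx'\qquad(N\ge n,n').$$
By Axiom 2, the choice of $N$ is immaterial. Let $D$ be the ordered set of equivalence classes $[n,x]$.

To choose the loops, list all quadruples $(n,x,y,z)$ with $x\prec y$, allowing repetitions, so that the $N$th has $n<N$. At stage $N$ put $Q=Q_n^{N-1}$. Compensation gives matched loops $p_N,q_N$ with $q_NQx\prec p_NQz\prec q_NQy$. Thus
$$[n,x]<[N,p_NQz]<[n,y].\tag{1}$$

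For a path $p$ from $s_0$ to $s$, call the map $\varphi:X_s\to D$ given by $\varphi(z)=[n,pz]$ a *placement*, with *index* $(s,\kappa(p)-\kappa(Q_0^n))$. Placements are strictly increasing. Replacing $(n,p)$ by $(N,Q_n^Np)$ changes neither the map nor the index, so finitely many placements can always be written at a common level $N$. If $\varphi$ has index $(s,m)$ and $w$ leads from $s$ to $s'$, then $\varphi w:z\mapsto\varphi(wz)$ has index $(s',m+\kappa(w))$. We consider only indices that some placement has.

**Lemma 1.**

*(a) Two placements with the same index are equal, or one is everywhere strictly above the other.*

*(b) For each index $(s,m)$, each $z\in X_s$ and all $\xi<\eta$ in $D$, some placement $\varphi$ with that index has $\xi<\varphi(z)<\eta$.*

*(c) $D$ is order isomorphic to $\mathbb Q$.*

*Proof.* At a common level, two placements with the same index are given by matched paths, so (a) is Axiom 3.

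For (b), write some placement with the given index as $[n,p\,\cdot\,]$, with $n$ large enough that $\xi=[n,x]$ and $\eta=[n,y]$. Apply (1) to the quadruple $(n,x,y,pz)$. The placement $[N,p_NQp\,\cdot\,]$ has the required index because $\kappa(p_N)=\kappa(q_N)$.

So $D$ is countable and densely ordered. Suppose $\psi(z)$ is its maximum, where $\psi=[n,\cdot\,]$. Then $z$ is maximal in $X_{s_0}$, so some $x\prec z$ exists. By (b), a placement $\psi'$ with the same index has $\psi'(x)>\psi(x)$. By (a), $\psi'(z)>\psi(z)$, a contradiction. Likewise $D$ has no minimum, and Cantor's theorem gives (c). ∎

Identify $D$ with $\mathbb Q\subset\mathbb R$. For an index $(s,m)$ and $x,y\in X_s$, consider the assignment $\varphi(x)\mapsto\varphi(y)$, as $\varphi$ ranges over placements with that index. By Lemma 1, it is an increasing bijection between dense subsets of $\mathbb R$. It therefore extends to an increasing homeomorphism $H^m_{x,y}$ of $\mathbb R$, whose inverse is $H^m_{y,x}$. Agreement on a dense set gives
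$$H^m_{wx,wy}=H^{m+\kappa(w)}_{x,y}.\tag{2}$$
Let $G$ be the group generated by all these homeomorphisms. The next lemma is the central step.

**Lemma 2.** *No element of $G$ other than the identity has a fixed point.*

*Proof.* First let $H=H^m_{x,y}$ with $x\prec y$. By density, $H\ge\mathrm{id}$. Suppose $H(\zeta)=\zeta$, and choose a placement $\varphi$ of index $(s,m)$ with $\varphi(x)<\zeta$. For large $n$ and $\psi=[n,\cdot\,]$, we have $\varphi=\psi w$ for some path $w$, and $\psi(z')>\zeta$ for some $z'$. Put $x'=wx$ and $y'=wy$. By (2), $H$ maps $\psi'(x')$ to $\psi'(y')$ for every $\psi'$ with the index of $\psi$. So $\psi'(x')<\zeta$ implies $\psi'(y')<\zeta$.

Starting from $\psi_1=\psi$, Lemma 1(b) now gives placements $\psi_2,\psi_3,\dots$ of this index with $\psi_i(y')<\psi_{i+1}(x')<\zeta$. Write the first $N$ at a common level. We obtain matched loops $p_1,\dots,p_N$ with $p_iy'\prec p_{i+1}x'$ and $p_Ny'\prec p_1z'$. As $N$ is arbitrary, this contradicts Axiom 4, with $q=p_1$ and $z=x'$. Hence $H>\mathrm{id}$ everywhere.

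Now let $g\ne\mathrm{id}$. Passing to the inverse if necessary, suppose $g$ moves some point upward. Write $g=h_k\cdots h_1$ with $h_i=H^{m_i}_{x_i,y_i}$. We choose placements $\varphi_i$ with the indices of the $h_i$. By density and continuity, take $\varphi_1$ with $g(\varphi_1(x_1))>\varphi_1(x_1)$. Then successively take $\varphi_{i+1}(x_{i+1})$ below $\varphi_i(y_i)$, but so close to it that
$$h_k\cdots h_{i+1}\big(\varphi_{i+1}(x_{i+1})\big)>\varphi_1(x_1).$$
At the end, $\varphi_k(y_k)>\varphi_1(x_1)$.

Write $\varphi_i=\psi w_i$ for a common $\psi=[n,\cdot\,]$, with index $(s_0,m)$. Our inequalities become comparisons of trajectories:
$$w_{i+1}x_{i+1}\prec w_iy_i,\qquad z:=w_1x_1\prec w_ky_k=:z'.$$
Let $\psi'$ be *any* placement with index $(s_0,m)$. Then $\psi'w_i$ has the index of $\varphi_i$, so $h_i$ maps $\psi'(w_ix_i)$ to $\psi'(w_iy_i)$. For $i<k$, the latter exceeds $\psi'(w_{i+1}x_{i+1})$. By induction, $g(\psi'(z))\ge\psi'(z')$. The points $\psi'(z)$ are dense, so $g\ge H^m_{z,z'}>\mathrm{id}$ everywhere. ∎

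We use the following classical result (see Ghys 2001).

**Hölder's theorem.** *Let $G$ be a group of increasing homeomorphisms of $\mathbb R$ in which only the identity has a fixed point. There is a homomorphism $\tau:G\to(\mathbb R,+)$ such that $\tau(g)>0$ if and only if $g>\mathrm{id}$.*

A *scale* is a strictly increasing $V:D\to\mathbb R$ whose increments $V(\varphi(y))-V(\varphi(x))$ depend on the placement $\varphi$ only through its index.

**Lemma 3.** *A scale exists, and it is unique up to a positive affine transformation.*

*Proof.* Any two points of $D$ have the form $\psi(x),\psi(y)$ for one placement $\psi$. So $D$ lies in a single orbit of $G$. Fix $o\in D$ and put $V(g(o))=\tau(g)$. By Lemma 2, this is well defined and strictly increasing. Its increments are $\tau(H^m_{x,y})$, so it is a scale.

For uniqueness, fix an index and $x\prec y$, and put $H=H^m_{x,y}$. Let scales $V,V'$ have the corresponding increments $\delta,\delta'>0$. Take $\xi,\eta\in D$. If $H(\xi)<\eta$, some placement of this index has $\xi<\varphi(x)<\varphi(y)<\eta$, so $V(\eta)-V(\xi)>\delta$. Similarly, $H(\xi)>\eta$ implies $V(\eta)-V(\xi)<\delta$. Inserting intermediate points of $D$, we get for $k\ge1$
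$$H^k(\xi)\le\eta<H^{k+1}(\xi)\ \Longrightarrow\ (k-1)\delta\le V(\eta)-V(\xi)\le(k+1)\delta,$$
and likewise for $V'$. Since $H$ has no fixed point, $H^k(\xi)\to\infty$. Therefore
$$\frac{\delta'}{\delta}=\lim_{\eta\to\infty}\frac{V'(\eta)-V'(\xi)}{V(\eta)-V(\xi)}.$$
The right side does not depend on the index or on $x,y$. Every difference of values of $V$ is an increment, so $V'$ is a positive affine transformation of $V$. ∎

### 4.4 The Bellman relation

**Theorem 1 (Ordinal Bellman relation).** *Assume compensation. Then Axioms 1–4 hold if and only if a Bellman utility represents the rankings. Any two such utilities differ by a positive affine transformation on each $X_s$.*

*Proof.* A Bellman utility satisfies Axioms 1–3 because $\Gamma$ is positive and equal on matched paths. Summing the inequalities in Axiom 4 gives $N(U(y)-U(x))\le U(z')-U(z)$, which bounds $N$.

*Existence on a countable domain.* Fix a scale $V$, and write $\Delta_m(x,y)$ for its increment at index $(s,m)$. Then
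$$\Delta_m(wx,wy)=\Delta_{m+\kappa(w)}(x,y).\tag{3}$$
Let $M$ be the additive monoid of counts of loops at $s_0$. If $(s,m)$ is an index and $j\in M$, then so is $(s,m+j)$. Define $V_j$ on $D$, up to a constant, by
$$V_j([n,y])-V_j([n,x])=\Delta_{j-\kappa(Q_0^n)}(x,y).$$
By (3), this is consistent across levels, and $V_j$ has increments $\Delta_{m+j}$ at index $(s,m)$. Thus $V_j$ is a scale. Lemma 3 gives $\lambda(j)>0$ with
$$\Delta_{m+j}=\lambda(j)\Delta_m\quad\text{for every index }(s,m).$$
It follows that $\lambda(j+j')=\lambda(j)\lambda(j')$. So $\lambda$ extends to a homomorphism on the group $M-M$. It extends further to $\mathbb Z^{\mathcal K}$, because the multiplicative group $(0,\infty)$ is divisible.

Any two indices $(s,m)$ and $(s,m')$ satisfy $m-m'\in M-M$, as one sees by appending a common path from $s$ back to $s_0$. Hence $\Delta_m/\lambda(m)$ does not depend on $m$. Define $U$ on each $X_s$, up to a constant, by
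$$U(y)-U(x)=\Delta_m(x,y)/\lambda(m).$$
It represents the rankings. With $\Gamma(e)=\lambda(\kappa(e))$, equation (3) becomes $U(ey)-U(ex)=\Gamma(e)(U(y)-U(x))$. So $U(ex)-\Gamma(e)U(x)$ is a constant $R(e)$.

*Uniqueness on a countable domain.* Let $U'$ be another representing Bellman utility, with discount $\Gamma'$. The rule
$$V'([n,y])-V'([n,x])=\frac{U'(y)-U'(x)}{\Gamma'(Q_0^n)}$$
defines a scale. Its increments along the placement $[0,p\,\cdot\,]$ are $\Gamma'(p)(U'(y)-U'(x))$. By Lemma 3, differences of $U'$ and $U$ are proportional on each $X_s$.

*General domains.* The axioms and compensation pass to every subdomain that contains a strictly ranked pair at $s_0$. Fix a countable such subdomain $Y$, with representation $(U,R,\Gamma)$. Each $Y_s$ contains a strictly ranked pair, by strong connectivity. On any countable subdomain containing $Y$, take a representation and normalize it, state by state, to agree with $U$ on $Y$. Its recursion has the same $R$ and $\Gamma$, since two points determine an affine map. By uniqueness on unions, these extensions agree with one another. Any finite set of trajectories lies in such a subdomain, so existence and uniqueness follow. ∎

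On the domain of all infinite trajectories, the counterpart of Pitis's horizon continuity is:

**Axiom 5 (Continuity).** *For each $y$, the sets $\{x:x\preceq y\}$ and $\{x:y\preceq x\}$ are closed.*

Given a Bellman utility and matched loops $p,q$ at $s_0$, put $t(p,q)=(R(p)-R(q))/\Gamma(p)$. Let $\Theta$ be the set of these numbers. Then $\Theta=-\Theta$, and
$$t(pp',qq')=\frac{t(p,q)}{\Gamma(p')}+t(p',q'),\tag{4}$$
$$qx\prec pz\prec qy\iff U(x)-U(z)<t(p,q)<U(y)-U(z).\tag{5}$$

**Corollary 1.** *On the domain of all infinite trajectories, assume compensation. Then Axioms 1–5 hold if and only if a discounted return represents the rankings. With a single type, this is the return of an MDP with fixed $\gamma\in(0,1)$.*

*Proof.* Necessity is clear. For sufficiency, take $U$ from Theorem 1. Compensation with $z=x$ gives some $t=t(p,q)>0$. Applying it to $qx\prec px$, with $z=qx$, gives $t'\in\Theta$ with $0<t'<\Gamma(p)t$. By (4), both $t'/\Gamma(p)$ and $t-t'/\Gamma(p)$ belong to $\Theta$. One of them is at most $t/2$, so $\Theta$ has arbitrarily small positive elements.

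Let $x_n\to x$ in $X_{s_0}$ and $t(p,q)>0$. By Axiom 5, eventually $qx_n\prec px$ and $qx\prec px_n$, so $|U(x_n)-U(x)|<t(p,q)$. Thus $U$ is continuous on $X_{s_0}$, and by the recursion on every $X_s$.

For a nonempty loop $w$ and $x\prec y$, continuity gives
$$\Gamma(w)^n(U(y)-U(x))=U(w^ny)-U(w^nx)\to0.$$
So $\Gamma(w)<1$. As $U$ is bounded, unrolling the recursion shows that it is a discounted return. ∎

### 4.5 Compensation is typical

Define the *branching matrix* $\mathbf B$ by letting $\mathbf B_{ss'}$ be the sum of $\Gamma(e)$ over transitions from $s$ to $s'$. Let $\rho(\mathbf B)$ be its spectral radius. For fixed $\gamma$, the condition $\rho(\mathbf B)>1$ says that the number of paths grows by more than a factor $1/\gamma$ per step. It holds, for example, if $\gamma>1/2$ and two transitions leave every state.

**Theorem 2.** *Let the rankings be represented by a Bellman utility for which some loop has $\Gamma<1$. Compensation holds in each of the following cases.*

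*(a) There are matched loops $u,v$ with $R(u)\ne R(v)$, and $\Gamma(u)$ is a rational number in $(1/2,1)$.*

*(b) $\rho(\mathbf B)>1$, and $(R,\Gamma)$ lies outside a fixed Lebesgue null subset of $\mathbb R^E\times(0,\infty)^{\mathcal K}$. In this case compensation holds even for the finest types.*

*Proof.* We first show that it suffices for $\Theta$ to have arbitrarily small positive elements. By traversing a discounted loop many times, we find a loop $w$ at $s_0$ with $\theta=\Gamma(w)<1$. Fix $\epsilon>0$ and $t'=t(p',q')$. Choose $0<t(p,q)<\epsilon\Gamma(p')$. For a suitable $j\ge0$,
$$t(pw^j,qw^j)=\theta^{-j}t(p,q)\in[\theta\epsilon\Gamma(p'),\epsilon\Gamma(p')).$$
By (4), $\Theta$ meets $[t'+\theta\epsilon,t'+\epsilon)$. Iterating from $t'=0$ and using symmetry shows that $\Theta$ is dense in $\mathbb R$. Compensation follows from (5).

(a) Take $s_0$ to be the start of $u$. The $2^n$ concatenations of $n$ loops from $\{u,v\}$ are matched. Their rewards are bounded uniformly in $n$. They are also distinct, because a rational number in $(0,1)$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Two of them therefore give a positive element of $\Theta$ of size $O((2\Gamma(u))^{-n})$.

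(b) For distinct loops $p,q$ of equal length, $R(p)-R(q)$ is a nonzero polynomial in the parameters. Indeed, if $e$ is the $i$th transition of $p$ but not of $q$, the coefficient of $R(e)$ has exactly one monomial of degree $i-1$. Exclude the zero sets of these countably many polynomials. Also exclude the parameters for which some simple cycle has $\Gamma=1$. From now on, use the finest types.

Suppose some cycle has $\Gamma>1$. Then there is a loop $v$ at $s_0$ with $\Gamma(v)>1$. We have $vw\ne wv$, since commuting words are powers of a common word. So $t(vwv^n,wvv^n)=\Gamma(v)^{-n}t(vw,wv)$ is nonzero and tends to 0.

Otherwise every nonempty loop has $\Gamma<1$, and $|R(p)|\le L$ for some constant $L$. The sum of $\Gamma(p)$ over loops of length $n$ at $s_0$ is $(\mathbf B^n)_{s_0s_0}$. By the Perron–Frobenius theorem, it grows exponentially along a subsequence. These loops fall into at most $(n+1)^{|E|}$ matched classes. So there are classes with $K$ members and common discount $c<1$ for which $Kc$ is arbitrarily large. Two members give $0<t(p,q)\le 2L/((K-1)c)$, which is arbitrarily small. ∎

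The threshold in (b) is sharp. Whenever $\rho(\mathbf B)<1$, compensation fails for an open set of rewards (see Supplement).

### 4.6 Patience in place of compensation

Compensation can also fail for arithmetic reasons. With integer rewards and $\gamma=1/2$, for instance, $\Theta\subset\mathbb Z$. Our second representation theorem has no exceptional parameters and does not use Axiom 4.

Work on the domain of all infinite trajectories. Call the rankings *gapless* if $x\prec y$ implies $x\prec z\prec y$ for some $z$. Call them *patient* if there are matched loops $u,v$ at some state $s_0$ with
$$u^\infty\prec v^\infty\qquad\text{and}\qquad vu^\infty\preceq uv^\infty.$$
That is, the agent would accept the worse loop once in order to have the better one forever after.

**Theorem 3.** *Assume the rankings are gapless and patient. Then Axioms 1–3 and 5 hold if and only if a discounted return represents them.*

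*Proof.* Necessity is clear. For sufficiency, put $\alpha=u^\infty$ and $\omega=v^\infty$, and let $I=[\alpha,\omega]$ be the order interval in $X_{s_0}$. For $J=[x,y]$ with $x\prec y$, write $pJ=[px,py]$. We have $u\omega\preceq\omega$, since otherwise $\omega\preceq u^n\omega\to\alpha$, contrary to Axiom 5. Likewise $\alpha\preceq v\alpha$. So $uI$ and $vI$ lie in $I$.

Say that matched loops $p_1,\dots,p_N$ *pack* $[x,y]$ if
$$x\preceq p_1\alpha,\qquad p_i\omega\preceq p_{i+1}\alpha\quad(i<N),\qquad p_N\omega\preceq y.$$
Say that they *cover* it if all these inequalities hold in reverse. Axiom 3 gives:

$(\star)$ *A packing of $J$ is no longer than any cover of $J$ by loops matched with its members.*

Indeed, let $q_1,\dots,q_K$ be the cover. From $q_1\alpha\preceq p_1\alpha$ we get $q_1\omega\preceq p_1\omega$, hence $q_2\alpha\preceq p_2\alpha$, and so on. If $N>K$, this ends in $y\preceq q_K\omega\preceq p_K\omega\prec p_N\omega\preceq y$, which is impossible.

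*Step 1: a coordinate on $I$.* Let $W_n=\{u,v\}^n$. By patience, $W_n$ in lexicographic order covers $I$. For $J\subset I$, let $P_n(J)$ and $C_n(J)$ be the lengths of a longest packing and a shortest cover drawn from $W_n$. In a shortest cover, the even-numbered members, excluding the last member of the cover, form a packing; otherwise some member could be deleted. Hence
$$P_n(J)\le C_n(J)\le 2P_n(J)+2.\tag{6}$$

Every $J=[x,y]\subset I$ contains $rI$ for some $r\in W_n$, for all large $n$. To see this, suppose that $C_n(J)=1$ for all $n$. The trajectories $r_n\alpha\preceq x$ and $r_n\omega\succeq y$ would have a common subsequential limit, contrary to Axiom 5. So some shortest cover has at least two members. Its first member $q_1$ has $x\prec q_1\omega\prec y$, and $q_1v^jI\subset J$ for all large $j$.

Concatenation shows that $P_n(I)$ is supermultiplicative and $C_n(I)$ is submultiplicative. Define $\gamma$ by $1/\gamma=\lim C_n(I)^{1/n}$. Then $P_n(I)\le\gamma^{-n}\le C_n(I)$. Splitting $I$ at an interior point shows that $P_n(I)\ge2$ for some $n$, so $\gamma<1$.

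Let $\mathrm{LIM}$ be a Banach limit, that is, a positive, linear, shift-invariant extension of the limit to bounded sequences. Put $\ell(J)=\mathrm{LIM}\,\gamma^nP_n(J)$. Splitting an interval loses at most one member of a packing, so $\ell$ is additive. By (6), $\ell(I)\ge1/2$. For $r\in W_k$ we have $P_n(J)\le P_{n+k}(rJ)\le C_n(J)$, and therefore
$$\gamma^k\ell(J)\le\ell(rJ)\le2\gamma^k\ell(J).\tag{7}$$
In particular, every $\ell(J)$ is positive.

We show that the left inequality is an equality. Let $\Lambda\in[1,2]$ be the supremum of $\ell(rJ)/(\gamma^k\ell(J))$ over all $k$, $r$ and $J$. For $r\in W_k$, the function
$$F_r(J)=\Lambda\ell(J)-\gamma^{-k}\ell(rJ)$$
is nonnegative and additive. Given $\epsilon>0$, choose $r$ and $J$ with $F_r(J)\le\epsilon\ell(J)$, and $n$ with $P_n(J)\ge\gamma^{-n}\ell(J)/2$. Some member $p\in W_n$ of a longest packing has $F_r(pI)\le2\epsilon\gamma^n$. For $c\in\{u,v\}$ and any interval $K\subset I$, (7) and the definition of $\Lambda$ give
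$$2\epsilon\gamma^n\ge F_r(pcK)\ge\Lambda\gamma^n\ell(cK)-\Lambda\gamma^{n+1}\ell(K).$$
Letting $\epsilon\to0$ yields $\ell(cK)=\gamma\ell(K)$.

Use $\ell([\alpha,x])/\ell(I)$ as a coordinate on $I$. In it, $u$ acts as $\xi\mapsto\gamma\xi$ and $v$ as $\xi\mapsto1-\gamma+\gamma\xi$. Patience gives $\gamma\ge1/2$, so infinite concatenations of $u$ and $v$ attain every value in $[0,1]$. The coordinate is thus an order isomorphism from $I$, modulo indifference, onto $[0,1]$. It is continuous by Axiom 5. Write $|J|$ for length in this coordinate.

*Step 2: loops act affinely.* Call a loop $w$ at $s_0$ *inner* if $wI\subset I$. Fix one, with $m=\kappa(w)$. Let $N_n(J)$ be the largest length of a packing of $J\subset I$ by arbitrary loops with count $m+n\kappa(u)$. By $(\star)$ and Axiom 2,
$$P_n(J)\le N_n(wJ)\le C_n(J),\qquad N_n(J)\le N_{n+k}(rJ)\quad(r\in W_k).$$
Since $wI$ contains some $rI$, the sequence $\gamma^nN_n(I)$ is bounded. So $\mu(J)=\mathrm{LIM}\,\gamma^nN_n(J)$ is finite and additive, and depends on $w$ only through $m$. Using $P_n(J)\le\gamma^{-n}|J|\le C_n(J)$ and (6), we obtain
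$$|J|/2\le\mu(wJ)\le2|J|,\qquad\gamma^k\mu(J)\le\mu(rJ).$$

The monotone function $f(\xi)=\mu([0,\xi])$ is differentiable almost everywhere. At such a point $\xi$, choose $r_k\in W_k$ with $\xi\in r_kI$. Then
$$\mu(J)\le\gamma^{-k}\mu(r_kJ)\longrightarrow f'(\xi)|J|.$$
Integrating over any interval $J'$, and using $\int_{J'}f'\le\mu(J')$, gives $\mu(J)/|J|\le\mu(J')/|J'|$. Hence $\mu(J)=c_m|J|$ for a constant $c_m>0$, and
$$\frac1{2c_m}\le\frac{|wJ|}{|J|}\le\frac2{c_m}.\tag{8}$$

So $w$ is Lipschitz on $I$. Suppose it has derivatives $\sigma>\sigma'$ at points $\xi,\xi'$. Choose $r_k,r_k'\in W_k$ with $\xi\in r_kI$ and $\xi'\in r'_kI$. If $p,p'$ are matched inner loops, then so are $wr_kp$ and $wr'_kp'$, and
$$\frac{|wr_kpI|}{|wr'_kp'I|}\longrightarrow\frac{\sigma}{\sigma'}\cdot\frac{|pI|}{|p'I|}.$$
Repeating this produces matched inner loops whose ratio exceeds 4, contrary to (8). Thus $w$ has a constant derivative and is affine.

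Applying (8) to powers shows that matched inner loops have equal slopes. Slopes multiply under concatenation. As in Theorem 1, they therefore extend to a homomorphism $\lambda:\mathbb Z^{\mathcal K}\to(0,\infty)$. Put $\Gamma(p)=\lambda(\kappa(p))$ for every path $p$.

*Step 3: extension to all trajectories.* Call a path $p$ from $s_0$ to $s$ a *chart* if $pX_s\subset I$. By compactness and gaplessness, $pX_s$ is then an interval in our coordinate. Every state $s$ has a chart $g_s$. To get one, take an infinite concatenation of $u$ and $v$ that lies strictly inside $I$, cut it after sufficiently many loops, and append a path to $s$. Also fix a path $b_s$ from $s$ to $s_0$. We claim that every chart $p$ ending at $s$ satisfies
$$\Gamma(p)\Gamma(b_s)\le|pX_s|\le2\Gamma(p)/\Gamma(g_s).\tag{9}$$

The lower bound holds because $pb_sI\subset pX_s$. For the upper bound, choose $r\in W_n$ with $rI\subset pb_sI$. The interval $J=rg_sb_spX_s$ lies in $pb_sI$ and has length $\gamma^n\Gamma(g_sb_s)|pX_s|$. The intervals $pb_sr'I$, for $r'\in W_n$, cover $pb_sI$ and have length $\gamma^n\Gamma(pb_s)$. If the bound failed, one containing the midpoint of $J$ would lie in the interior of $J$, and so would its subset $pb_sr'g_sX_s$. The matched paths $pb_sr'g_s$ and $rg_sb_sp$ would then be ranked oppositely before the worst and the best elements of $X_s$. This contradicts Axiom 3 and proves (9).

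Let $O_p$ be the union of the intervals $pqI$ over paths $q$ from $s$ to $s_0$. Each point $px$ lies in the intervals $px_1\cdots x_nX_{s_n}$, where $x_1\cdots x_n$ is a prefix of $x$ ending at $s_n$. Their lengths tend to 0 by continuity. By (9), $O_p$ occupies at least a fixed positive fraction of each. The Lebesgue density theorem shows that $O_p$ has full measure in $pX_s$.

For two charts $p,p'$ ending at $s$, the increasing bijection $px\mapsto p'x$ carries $O_p$ onto $O_{p'}$. By Step 2, it is affine with slope $\Gamma(p')/\Gamma(p)$ on each $pqI$. Both sets have full measure, so it is affine with that slope on all of $pX_s$.

Finally, for $x\in X_s$, let $U(x)$ be the coordinate of $g_sx$ divided by $\Gamma(g_s)$. If $e$ leads from $s$ to $s'$, comparing the charts $g_se$ and $g_{s'}$ gives $U(ex)=R(e)+\Gamma(e)U(x)$ for a constant $R(e)$. So $U$ is a continuous Bellman utility that represents the rankings. As in Corollary 1, it is a discounted return. ∎

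**Corollary 2 (Koopmans' theorem for finitely many outcomes).** *Suppose there is one state and one type, and that Axioms 1–3 and 5 hold. If the worst action $u$ and the best action $v$ satisfy the two patience comparisons, then the ranking is represented by $\sum_t\gamma^tR(a_t)$ with $1/2\le\gamma<1$.*

*Proof.* Axiom 3 orders the actions independently of what follows them. Replacing actions one at a time and using Axiom 5 gives $u^\infty\preceq x\preceq v^\infty$ for all $x$. So $I$ is the whole domain. Step 1 does not use gaplessness and shows that $I$ is gapless. Theorem 3 applies. ∎

## 5 Discussion

### 5.1 From trajectories to prospects

Take state-action types, and let $U$ be the discounted return from Corollary 1 or Theorem 3. Give the prospect $(s,\Pi)$ the expected value of $U$ under policy $\Pi$. Then
$$U(s,a\Pi)=\mathbb E_{s'}[R(s,a,s')]+\Gamma(s,a)\,\mathbb E_{s'}[U(s',\Pi)],$$
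which is Pitis's Bellman relation. Its rewards and discounts have now been obtained from comparisons of feasible trajectories with a common start.

The attitude toward risk is determined too. Suppose the agent has expected utility preferences over lotteries on each $X_s$, with index $U'$, and that Axiom 2 extends to lotteries. Pitis's affine uniqueness argument makes $U'$ a Bellman utility for the finest types. If compensation holds for those types, as in Theorem 2(b), then Theorem 1 makes $U'$ a positive affine transformation of $U$ at each state. The ranking of sure trajectories has only one such extension to lotteries.

### 5.2 Preference-based RL

On the domain of finite segments, we may normalize $U$ to vanish on the empty segment at each state. Theorem 1 then characterizes ranking by partial return, the usual model in learning from human comparisons (Christiano et al. 2017).

The four discounting models of Section 4.1 differ only in which paths are matched. A reversal between equal-length paths, caused by changing their common continuation, refutes fixed discounting. A reversal between rearrangements refutes all four models.

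Some richness assumption is unavoidable, since the Tea Example satisfies Axioms 1–5 for the finest types (see Supplement). We do not know whether gaplessness alone suffices in Theorem 3, and we have not treated environments that fail to be strongly connected.

## 6 Conclusion

Rewards, discounts and cardinal utility can be derived from ordinal rankings of feasible trajectories in a finite environment. Rearrangements supply the means of measurement that lotteries and divisible goods supplied in earlier theories. The resulting axioms concern the comparisons that preference-based RL already collects.

## Supplement

### The Tea Example satisfies Axioms 1–5

Use the finest types. Let $l_i$ be the level on day $i$. Let $d_i=1$ if day $i$ has the drink favored given $l_{i+1}$, and $d_i=0$ otherwise. The ranking is the lexicographic order on $(l_1,l_2,d_1,l_3,d_2,\dots)$, which gives Axioms 1 and 5. A comparison ignores any common prefix, which gives Axiom 2.

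Distinct rearrangements $p,q$ first differ before their last day. So the comparison of $px$ with $qy$ depends on neither $x$ nor $y$, which gives Axiom 3. For the same reason, the inequalities of Axiom 4 with $N=2$ force $p_1=p_2=q$. They then give $y\preceq x$, a contradiction, so Axiom 4 holds.

### The threshold $\rho(\mathbf B)=1$ is sharp

Suppose $\rho(\mathbf B)<1$, and put $h=(\mathbf I-\mathbf B)^{-1}\mathbf 1$. Then $h>0$ and $\mathbf Bh<h$. We can therefore choose $R$ so that, at each state $s$, the intervals $R(e)+\Gamma(e)[0,h(s')]$, over transitions $e=(s,a,s')$, are disjoint and lie in $(0,h(s))$. This condition on $R$ is open.

The discounted return maps $X_s$ into $[0,h(s)]$, so it ranks infinite trajectories by their first differing transition. For matched loops $p\ne q$, the trajectory $px$ is thus above or below every trajectory beginning with $q$. For $p=q$, it equals $qx$. In neither case does $qx\prec px\prec qy$ hold, and compensation fails.
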